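# Distributed Nash Equilibrium Seeking for Monotone Generalized Games with Asymptotically Minimal Worst-Case Travel Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the players of a monotone game must move to approach an equilibrium when the costs are known only near the actions already played. The game has interval constraints, shared affine constraints and an $L$-Lipschitz pseudo-gradient. Play starts at a feasible point that is within distance $R$ of a variational equilibrium and at which the pseudo-gradient has norm at most $LR$. Let $\zeta$ be the target residual and $T=\ln(LR/\zeta)$. With suitable parameters, the distributed regularized penalty method of Sun and Hu reaches this residual, on any connected undirected graph, along a joint trajectory of Euclidean length at most $R\sqrt{T/2}+O(R\ln T/\sqrt T)$. Conversely, for large $T$ and at least $T^6$ players, every algorithm that sees the costs only within distance $R/T^2$ of its trajectory needs length $R\sqrt{T/2}-O(R\ln T/\sqrt T)$ on some potential game, even if it is centralized and randomized. Regularization is therefore optimal in this model up to an additive term that tends to zero.

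## I. Introduction

In distributed Nash equilibrium seeking, each player adjusts its own action using information from its neighbors [2]. In mobile sensor networks and robot teams the action is a position [3], so every adjustment is a physical motion. For merely monotone games with shared constraints, Sun and Hu [1] combined Tikhonov regularization, a quadratic penalty and leader-following consensus, and applied the resulting dynamics to a robot team. Their dynamics contain free time-varying gains, and raising these gains together accelerates convergence at will. Such a change of clock leaves the curve traced by the players unchanged. The length of this curve is thus an intrinsic cost of the method. We ask how small it can be, and whether regularization comes close to the minimum.

Existing guarantees for equilibrium seeking and penalty dynamics concern convergence and its speed in time or iterations, e.g., [4]–[6]. Length has mainly been studied for particular curves. Gradient curves of convex functions have finite length in a fixed dimension [9]. For quadratics with condition number $\kappa$, gradient descent has worst-case length of order $\sqrt{\ln\kappa}$ times the initial distance [10]. Finite length of the Tikhonov path was a hypothesis in [7] and was dispensed with in [8]. Central paths were bounded in [11] by a Cauchy–Schwarz argument that we also use. For centralized unconstrained problems, the weighted velocity estimates in [12] imply length $O(\sqrt T)$. Lower bounds for all algorithms are known in the related problem of chasing nested convex bodies, where they are expressed in terms of the dimension [13], [14]. To our knowledge, the minimal length as a function of the accuracy has not been determined, even for convex minimization.

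Our upper bounds come from energy estimates for the velocity of the players. They do not use a tracking estimate for the regularized solution, which would lose a factor polynomial in $1/\zeta$. The lower bound hides directions at geometrically decreasing scales and uses a dual certificate for the length of any curve that uncovers them in order.

Under the normalization in the abstract, the contributions are as follows.

(a) The partial-decision algorithm of [1], with constant gains and a logistic regularization schedule, travels at most $R\sqrt{T/2}+O(R\ln T/\sqrt T)$ (Theorem 2). The bound does not depend on the number of players, the graph or the constraints, although the parameters do.

(b) For large $T$ and $N\ge T^6$ players, no algorithm with sensing radius $R/T^2$ improves on this by more than $O(R\ln T/\sqrt T)$ (Theorem 3). In this regime, non-potential interactions, shared constraints and partial-decision information add no worst-case distance beyond that vanishing term. For strongly monotone games without shared constraints, the same results hold for exact convergence, with $\ln\kappa$ in place of $T$ (Corollary 1).

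(c) If projection onto the feasible set is available, the leading term is attained within any fixed factor larger than one using $O(LR/\zeta)$ gradient measurements (Theorem 1). This is the optimal order of the number of measurements.

Section II collects preliminaries and Section III defines the problem. Section IV proves the upper and lower bounds. Section V compares them with standard dynamics.

## II. Notations and Preliminaries

### A. Notations

The Euclidean norm is $\|\cdot\|$, and $B(x,\rho)$ is the closed ball with center $x$ and radius $\rho$. For a closed convex set $C$, $\mathcal P_C$ is the projection and $N_C$ is the normal cone. The problem VI$(C,F)$ is to find $x\in C$ with $0\in F(x)+N_C(x)$. Constants in $O(\cdot)$ are absolute.

### B. Preliminaries

The projection is nonexpansive, $N_C$ is monotone, and $u-\mathcal P_C[u]\in N_C(\mathcal P_C[u])$. A VI with a continuous strongly monotone map on a nonempty closed convex set has exactly one solution [19]. We also use two published results.

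**Lemma 1.** (a) ([20]) If $v$ is uniform on the unit sphere of a $d$-dimensional subspace and $z\neq0$, then $\Pr(|v^\top z|>s)\le 2e^{-ds^2/(2\|z\|^2)}$.

(b) ([14]) There is an online rule that receives nonempty compact convex sets $B(0,R)\supseteq K_1\supseteq K_2\supseteq\cdots$ in $\mathbb R^N$ one at a time and selects $x_j\in K_j$ such that, with $x_0=0$,
$$\textstyle\sum_j\|x_{j+1}-x_j\|=O\big(R\sqrt{N\ln(N+1)}\big).$$

## III. Problem Formulation

There are $N\ge2$ players. Player $i$ chooses $x_i$ in a compact interval $\Omega_i$ and solves
$$\min_{x_i\in\Omega_i}f_i(x_i,x_{-i})\quad\text{such that}\quad Ax\le b .$$
Let $\Omega=\prod_i\Omega_i$, $Q=\{x\in\Omega: Ax\le b\}$ and $F(x)=[\nabla_{x_i}f_i(x)]_{i=1}^N$. A variational equilibrium is a solution of VI$(Q,F)$. The origin is placed at the initial joint action.

**Assumption 1.** The costs are continuously differentiable, and $F$ is monotone and $L$-Lipschitz on $\Omega$.

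**Assumption 2.** $0\in Q$, $\|F(0)\|\le LR$, and some variational equilibrium $x^*$ satisfies $\|x^*\|\le R$.

**Assumption 3.** The communication graph, with adjacency weights $a_{ik}$, is undirected and connected.

The bound on $F(0)$ is automatic if $F(x^*)=0$, and can otherwise be arranged by increasing $L$. Accuracy is measured by the natural residual
$$\operatorname{res}(x)=L\,\big\|x-\mathcal P_Q[x-F(x)/L]\big\| .$$
It vanishes exactly at the variational equilibria, is $3L$-Lipschitz on $\Omega$, and equals $\|F(x)\|$ when the projection is inactive. Nonexpansiveness also gives
$$\operatorname{res}(x)\le\|s\|\qquad\text{for all } s\in F(x)+N_Q(x).\tag{1}$$
A point with $\operatorname{res}(x)\le\zeta$ is called a *$\zeta$-equilibrium*. Throughout, $T=\ln(LR/\zeta)\ge0$.

The *travel distance* up to time $t$ is $\ell(t)=\int_0^t\|\dot x(s)\|\,ds$. The Euclidean norm of the vector of distances covered by the individual players is at most $\ell(t)$.

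**Definition 1.** Fix $\Omega,A,b,L,R$. A *$\rho$-local algorithm* measurably assigns, to each game satisfying Assumptions 1–2 and each value of a random seed, a locally Lipschitz curve $x:[0,\infty)\to\Omega$ with $x(0)=0$. The assignment must be causal in the following sense. If $x$ is the curve of one game, and a second game has the same costs on $B(x(s),\rho)$ for all $s<t$, then the two curves with the same seed agree on $[0,t]$.

**Remark 1.** A $\rho$-local algorithm may be centralized, have unlimited memory, and use all values and derivatives of all costs within its sensing radius. Discrete-time methods are included by joining their query points with segments. Some locality is essential: players who know the game everywhere could compute an equilibrium first and then move to it in a straight line.

## IV. Minimal Travel Distance for Monotone Games

### A. Regularized and Penalized Solutions

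As in [1], let $P(x)=\sum_k\max\{0,[Ax-b]_k\}^2$. This function is convex and its gradient is $2\|A\|^2$-Lipschitz. By Hoffman's bound [21], there is $H$, depending only on the constraints, such that $\operatorname{dist}(x,Q)\le H\sqrt{P(x)}$ on $\Omega$.

For $\delta,\varepsilon>0$, let $x_\delta$ solve VI$(Q,F+\delta I)$, and let $x_{\delta\varepsilon}$ solve VI$(\Omega,F+\delta I+\varepsilon\nabla P)$.

**Lemma 2.** Under Assumptions 1–2, $\|x_\delta\|\le R$ and $\operatorname{res}(x_\delta)\le\delta R$. If $\delta\le L$, then
$$\|x_{\delta\varepsilon}-x_\delta\|^2\le\frac{9L^2R^2H^2}{4\delta\varepsilon}.$$

*Proof.* Since $-\delta x_\delta\in(F+N_Q)(x_\delta)$, monotonicity gives $x_\delta^\top(x_\delta-x^*)\le0$. Hence $\|x_\delta\|\le R$, and (1) bounds the residual.

Write $\Phi=F+\delta I$ and $x=x_{\delta\varepsilon}$, so that $\|\Phi(x_\delta)\|\le3LR$. The VI for $x$ and the convexity of $P$ give $\Phi(x)^\top(x-x_\delta)\le-\varepsilon P(x)$. The VI for $x_\delta$ gives $\Phi(x_\delta)^\top(x_\delta-\mathcal P_Q[x])\le0$. Therefore
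$$\delta\|x-x_\delta\|^2\le-\varepsilon P(x)+\Phi(x_\delta)^\top(\mathcal P_Q[x]-x)\le-\varepsilon P(x)+3LRH\sqrt{P(x)} .$$
Maximizing over $\sqrt{P(x)}$ proves the claim. ∎

**Remark 2.** The constant $\sqrt{1/2}$ can be read from the regularized solutions. For $\delta'=e^{-h}\delta$ with $h>0$, monotonicity gives $(\delta x_\delta-\delta'x_{\delta'})^\top(x_\delta-x_{\delta'})\le0$, which rearranges to
$$\|x_{\delta'}-x_\delta\|^2\le\tanh(h/2)\,\big(\|x_{\delta'}\|^2-\|x_\delta\|^2\big).$$
By Cauchy–Schwarz, $k$ such steps have total length at most $R\sqrt{k\tanh(h/2)}\le R\sqrt{kh/2}$. The same expression will appear in the lower bound. The players do not know $x_\delta$, however, so the bound must be proved for the curve they actually follow.

### B. Full-Decision Information Algorithm

Fix $\alpha\ge3$. Let $\gamma=1/(4L)$, $n_k=k+48$, $z_0=0$ and $g_0=\gamma F(0)$, and iterate
$$\begin{aligned}
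\bar z_k&=\mathcal P_Q[z_k-g_k],\\
z_{k+1}&=\mathcal P_Q\Big[\frac{z_k-\gamma F(\bar z_k)}{1+\alpha/n_{k+1}}\Big],\\
g_{k+1}&=z_k-z_{k+1}+\gamma\big(F(z_{k+1})-F(\bar z_k)\big).
\end{aligned}\tag{2}$$
The players move along the polygon $z_0,\bar z_0,z_1,\bar z_1,\dots$ and measure $F$ at its vertices. Without shared constraints, each player needs only its own measured partial derivative.

This is a variant of the anchored extragradient methods in [15], [16]. The large anchoring coefficient $\alpha$ is what shortens the curve; such coefficients were studied for other purposes in [23].

**Theorem 1.** Under Assumptions 1–2, let $K=\lceil32\alpha LR/\zeta\rceil$. Then $z_K$ is a $\zeta$-equilibrium, and the polygon up to $z_K$ has length at most
$$R\sqrt{\frac{\alpha+142}{\alpha-2}}\sqrt{\frac{T+\ln(33\alpha)}2}+R\sqrt{\alpha+142}.$$

*Proof.* By construction,
$$g_k\in\gamma(F+N_Q)(z_k)+(\alpha/n_k)z_k\qquad(k\ge0).\tag{3}$$
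Put $d_k=z_{k+1}-z_k$, $\Delta_k=g_{k+1}-g_k$ and $e_k=\gamma(F(z_{k+1})-F(\bar z_k))$. Then $d_k=e_k-g_{k+1}$. Since $z_{k+1}\in Q$,
$$4\|e_k\|\le\|z_{k+1}-\bar z_k\|\le\|d_k+g_k\|=\|e_k-\Delta_k\|.$$
It follows that
$$\|e_k\|\le\tfrac13\|\Delta_k\|,\qquad\|z_{k+1}-\bar z_k\|\le\tfrac43\|\Delta_k\|,\qquad\|g_k\|^2\le2\|d_k\|^2+4\|\Delta_k\|^2.\tag{4}$$
Monotonicity in (3), followed by $d_k=e_k-g_{k+1}$ and (4), gives
$$\frac{\alpha\|d_k\|^2}{n_{k+1}}-\frac{\alpha\, z_k^\top d_k}{n_kn_{k+1}}\le\Delta_k^\top d_k\le\frac{\|g_k\|^2-\|g_{k+1}\|^2}2-\frac{\|\Delta_k\|^2}6 .$$
Multiply by $n_kn_{k+1}$ and set $E_k=\frac12n_k(n_k-1)\|g_k\|^2$. Using $2z_k^\top d_k\le\|z_{k+1}\|^2-\|z_k\|^2$, the last bound in (4) and $n_{k+1}\ge48$, we obtain
$$E_{k+1}-E_k+(\alpha-2)n_k\|d_k\|^2+\frac{n_kn_{k+1}}{12}\|\Delta_k\|^2\le\frac\alpha2\big(\|z_{k+1}\|^2-\|z_k\|^2\big).\tag{5}$$

Let $u=n_Kg_K/\alpha$, so that $\|u\|^2\le E_K/\alpha$. By (3), $(z_K-u)^\top(z_K-x^*)\le0$. This implies
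$$\|z_K\|^2\le R^2+\|u\|^2,\qquad\|z_K-u\|\le R+\|u\|.$$
Also $E_0\le71R^2$. Summing (5) therefore yields
$$\frac{E_K}2+(\alpha-2)\sum_{k<K}n_k\|d_k\|^2+\frac1{12}\sum_{k<K}n_kn_{k+1}\|\Delta_k\|^2\le M:=\frac{\alpha+142}2R^2 .$$
In particular $\|u\|\le7R$. By (1) and (3),
$$\operatorname{res}(z_K)\le\frac{\alpha}{\gamma n_K}\|u-z_K\|\le\frac{32\alpha LR}{n_K}\le\zeta .$$

By (4), the length is at most $\sum\|d_k\|+\frac83\sum\|\Delta_k\|$. We have $\sum_{k<K}1/n_k\le\ln K\le T+\ln(33\alpha)$ and $\sum 1/(n_kn_{k+1})\le1/48$. Cauchy–Schwarz bounds the length by
$$\sqrt{\frac{M\,(T+\ln(33\alpha))}{\alpha-2}}+\frac43\sqrt M,$$
which gives the claim. ∎

**Remark 3.** For each $\theta>0$, a sufficiently large fixed $\alpha$ gives length at most $(1+\theta)R\sqrt{T/2}+C_\theta R$ with at most $C_\theta LR/\zeta$ measurements. Deterministic methods need order $LR/\zeta$ measurements in high dimension [15]. The iteration uses neither $R$ nor $\zeta$, so the bound holds for all accuracies along a single run.

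### C. Partial-Decision Information Algorithm

Player $i$ now holds an estimate $y_i=[y_{ij}]_j$ of the joint action, with $y_{ii}=x_i$. Let $\Psi=F+\varepsilon\nabla P$. The algorithm of [1], with constant gains $\gamma,\varepsilon,w$ and zero initial values, is
$$\begin{aligned}
\dot x_i&=\mathcal P_{\Omega_i}\big[x_i-\gamma(\Psi_i(y_i)+\delta(t)x_i)\big]-x_i,\\
\dot y_{ij}&=-w\textstyle\sum_ka_{ik}(y_{ij}-y_{kj}),\qquad j\ne i .
\end{aligned}\tag{6}$$
For $0<\beta\le1/4$ and $0<\delta_\infty\le L$, choose the schedule
$$\dot\delta=-\beta\gamma\,\delta(\delta-\delta_\infty),\qquad\delta(0)=\delta_0=L/\beta .\tag{7}$$

Deleting row and column $j$ of the graph Laplacian gives a matrix $M_j$, which is positive definite under Assumption 3. Let $[\nu,\bar\nu]\subset(0,\infty)$ contain the eigenvalues of all the matrices $wM_j$. Let $L_1$ be a Lipschitz constant of $\Psi$ on $\Omega$, and let $D=\max_{x\in\Omega}\|x\|$. Define
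$$C_0=L_1^2\Big(1+\frac{2(\bar\nu+1)^2}\nu\Big),\qquad C_1=(L_1+\delta_0)^2+\frac{C_0N}\nu .$$
The step-size condition is
$$0<\gamma\le\min\Big\{\frac{\beta\delta_\infty}{C_1},\ \frac\nu{8L},\ \frac{\beta^2R^2}{LD^2}\Big\}.\tag{8}$$

**Lemma 3.** Suppose that Assumption 3 holds and $0\in\Omega$. Let $\Psi$ be any monotone $L_1$-Lipschitz map on $\Omega$ with $\|\Psi(0)\|\le LR$. Under (6)–(8), $x(t)$ converges to the solution $x_\infty$ of VI$(\Omega,\Psi+\delta_\infty I)$, and
$$\ell(\infty)^2\le\frac{\|x_\infty\|^2+4\beta R^2}{2(1-3\beta)}\,\ln\frac L{\beta\delta_\infty}.\tag{9}$$
Moreover, $\|y_i(t)-x(t)\|\le\gamma\sqrt N\big(LR+(\sqrt NL_1+\delta_0)D\big)/\nu$ for all $i$ and $t$.

*Proof.* The vector field is Lipschitz on the set where all $y_i\in\Omega$, and it lies in the tangent cone of this set. Hence there is a unique global solution, and it remains in this set.

Let $v=\dot x$, and let $\hat Y$ stack the errors $y_{ij}-x_j$ for $i\ne j$. Its $j$-th block satisfies $\dot{\hat Y}_j=-wM_j\hat Y_j-v_j\mathbf 1$, so
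$$\frac d{dt}\|\hat Y\|^2\le-\nu\|\hat Y\|^2+\frac N\nu\|v\|^2 .\tag{10}$$
Write $\Psi(Y)=[\Psi_i(y_i)]_i$ and $e=\Psi(Y)-\Psi(x)$, so that $\|e\|\le L_1\|\hat Y\|$. Since
$$\|v\|\le\gamma\|\Psi(Y)+\delta x\|\le\gamma\big(LR+(\sqrt NL_1+\delta_0)D\big),$$
inequality (10) proves the last assertion of the lemma.

All functions of time below are locally Lipschitz, and the differential inequalities hold almost everywhere. Let $\Theta=\frac d{dt}(\Psi(Y)+\delta x)$. Because $\sum_i\|\dot y_i\|^2\le\|v\|^2+\bar\nu^2\|\hat Y\|^2$,
$$\|\Theta-e\|\le(L_1+\delta_0)\|v\|+L_1(\bar\nu+1)\|\hat Y\|+|\dot\delta|D .\tag{11}$$
The first equation of (6) means that $-v-\gamma(\Psi(Y)+\delta x)\in N_\Omega(x+v)$. Apply the monotonicity of $N_\Omega$ at two nearby times and pass to the limit. This gives
$$(v+\dot v)^\top(\dot v+\gamma\Theta)\le0 .$$
In the same way, $v^\top\frac d{dt}\Psi(x)\ge0$, and hence
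$$v^\top\Theta\ge v^\top\dot e+\delta\|v\|^2+\dot\delta\,x^\top v .$$
The derivative $\dot e$ is absorbed by introducing $W=\frac12\|v\|^2+\gamma v^\top e$. The last two inequalities give
$$\dot W+\gamma\delta\|v\|^2+\gamma\dot\delta\,x^\top v\le-\|\dot v\|^2-\gamma\dot v^\top(\Theta-e)\le\frac{\gamma^2}4\|\Theta-e\|^2 .\tag{12}$$

Define $U=W+C_0\gamma^2\|\hat Y\|^2$. Since $C_0\ge L_1^2$,
$$0\le U\le\|v\|^2+2C_0\gamma^2\|\hat Y\|^2 .$$
Combining (10)–(12) yields
$$\dot U\le-(\gamma\delta-\gamma^2C_1)\|v\|^2-\tfrac12C_0\nu\gamma^2\|\hat Y\|^2+\gamma|\dot\delta|\,x^\top v+\gamma^2\dot\delta^2D^2 .$$
Let $m=1/(\gamma|\dot\delta|)$. By (7), $\dot m=\beta\gamma(2\delta-\delta_\infty)m\le2\beta\gamma\delta m$. By (8), $\gamma C_1\le\beta\delta$ and $4\beta\gamma\delta\le\nu/2$. Therefore
$$\frac d{dt}(mU)\le-(1-3\beta)\frac\delta{|\dot\delta|}\|v\|^2+x^\top v+\gamma|\dot\delta|D^2 .\tag{13}$$

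At time zero, $\hat Y=0$, $\|v\|\le\gamma LR$ and $m\le2/(\beta\gamma^2\delta_0^2)$. Thus $m(0)U(0)\le\beta R^2$. Also $\gamma\delta_0D^2\le\beta R^2$ by (8). Integrating (13) gives
$$(1-3\beta)\int_0^t\frac\delta{|\dot\delta|}\|v\|^2\,ds\le\frac12\|x(t)\|^2+2\beta R^2 .\tag{14}$$

Since $\int_0^\infty|\dot\delta|/\delta\,dt=\ln(\delta_0/\delta_\infty)$ and $\|x(t)\|\le D$, Cauchy–Schwarz shows that $v$ is integrable. Hence $x(t)$ has a limit $x_\infty$, and $\hat Y\to0$. By (6), $v$ then has a limit, which must be zero. So $x_\infty$ solves the stated VI. Letting $t\to\infty$ in (14) and applying Cauchy–Schwarz again proves (9). ∎

**Theorem 2.** Suppose that Assumptions 1–3 hold and $T\ge4$. Take any $w>0$, and
$$\beta=1/T,\qquad\delta_\infty=\zeta/(2R),\qquad\varepsilon\ge648\,LH^2e^{3T}.$$
Let $\gamma$ satisfy (8) with $L_1=L+2\varepsilon\|A\|^2$. Then (6)–(7) converges to a point with residual at most $3\zeta/4$, so it reaches a $\zeta$-equilibrium in finite time. Its total travel distance satisfies
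$$\ell(\infty)\le R\sqrt{\frac{T+5}{T-3}\cdot\frac{T+\ln(2T)}2}=R\sqrt{\frac T2}+O\Big(\frac{R\ln T}{\sqrt T}\Big).$$
For any prescribed $\rho>0$, the algorithm is $\rho$-local once $\gamma$ is sufficiently small.

*Proof.* Lemma 3 applies because $\nabla P(0)=0$. Its limit is $x_\infty=x_{\delta_\infty\varepsilon}$. By Lemma 2 and the choice of $\varepsilon$,
$$\|x_\infty-x_{\delta_\infty}\|\le\zeta/(12L).$$
Hence $\operatorname{res}(x_\infty)\le\zeta/2+\zeta/4$, and $\|x_\infty\|^2\le R^2(1+e^{-T}/12)^2\le R^2(1+1/T)$. Substitution in (9) gives the length bound.

For small $\gamma$, Lemma 3 keeps every $y_i(t)$ in the interior of $B(x(t),\rho)$. The costs enter (6) only at these points, so uniqueness of solutions gives the causality required in Definition 1. ∎

**Remark 4.** The parameters in Theorem 2 depend on $L,R,\zeta$, the constraints and the graph. They are chosen to minimize distance, and no claim of optimal running time is made for (6).

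### D. Lower Bound for All Local Algorithms

The next result shows that Theorem 2 cannot be improved beyond its remainder term. Local smoothing and random hidden directions are standard in oracle lower bounds [17], [18]. The new ingredients are the slowly decreasing weights and the certificate (18), which together give the exact constant.

**Theorem 3.** There are absolute constants $T_0$ and $C$ with the following property. Let $T\ge T_0$, $N\ge T^6$ and $\rho=R/T^2$. Let $\Omega=[-RT,RT]^N$, with no shared constraints. For every $\rho$-local algorithm there is a game satisfying Assumptions 1–2, in which all players have the same smooth convex cost, such that the following holds with probability at least $1-e^{-T/20}$. Whenever $x(t)$ is a $\zeta$-equilibrium,
$$\ell(t)\ge R\sqrt{\frac T2}-\frac{CR\ln T}{\sqrt T}.\tag{15}$$

*Proof.* We take $T$ sufficiently large throughout.

*Step 1: the games.* Set
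$$k=\lceil T^2\rceil,\quad S=T-6\ln T,\quad h=S/k,\quad q=e^{-h},\quad c=R/\sqrt k-\rho .$$
Let $V=[v_1,\dots,v_k]$ be a uniformly random orthonormal $k$-frame in $\mathbb R^N$, independent of the seed. For $1\le j\le k$ and $u\in\mathbb R^k$, define the convex 1-Lipschitz function
$$\varphi_j(u)=\max\{0,\ q(c-u_1),\ \dots,\ q^j(c-u_j)\}.$$
Choose a smooth probability density $\chi_0$ supported in $[-1,1]$ with $\int|\chi_0'|\le2$. Let $\chi(\xi)=\prod_{i=1}^k\chi_0(\xi_i)$, and put
$$f^{j}(x)=\frac{L\rho}{2k}\int\varphi_j(V^\top x-\rho\xi)\,\chi(\xi)\,d\xi .$$
This function is smooth, convex and nonnegative, and it depends on $V$ only through $v_1,\dots,v_j$. Since $\int\|\nabla\chi\|\le2k$, its gradient is $L$-Lipschitz. It vanishes at $x^\circ=(R/\sqrt k)\sum_iv_i$, which has norm $R$. Thus the game with common cost $f^j$ satisfies Assumptions 1–2.

Let $x^j(\cdot)$ be the algorithm's curve in this game. The actual game is $f^k$, and we write $x=x^k$.

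*Step 2: hidden directions.* Define the closed sets
$$Z_j=\big\{z:\ v_i^\top z\ge c-3\rho-(c+3\rho)q^{\,j+1-i}\ \text{ for all } i\le j\big\}.$$
They satisfy $Z_1\supseteq\dots\supseteq Z_k$.

Suppose that $z\notin Z_j$. Every $u$ with $\|u-V^\top z\|_\infty\le2\rho$ then satisfies
$$\varphi_j(u)>(c+3\rho)q^{j+1}.\tag{16}$$
Suppose also that $|v_l^\top z|\le\rho$ for all $l>j$. For the same $u$ and each $l>j$, we have $q^l(c-u_l)\le(c+3\rho)q^{j+1}$. Consequently
$$f^j=f^k\quad\text{on }B(z,\rho).\tag{17}$$

Let $\bar\ell=R\sqrt T$. Let $\mathcal E$ be the event that, for all $j<l\le k$, the bound $|v_l^\top z|\le\rho$ holds at every point $z$ on the initial part of $x^j$ of length at most $\bar\ell$.

Condition on the seed and on $v_1,\dots,v_j$. That part of $x^j$ is then fixed. It is within distance $\rho/2$ of a set of at most $3T^{5/2}$ points, each of norm at most $\bar\ell$. Each $v_l$ with $l>j$ is uniform on the unit sphere of a subspace of dimension at least $T^6/2$. Lemma 1(a) with $s=\rho/2$ and a union bound give
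$$\Pr(\mathcal E^c)\le6k^2T^{5/2}e^{-T/16}\le e^{-T/20}.$$

*Step 3: the sets must be entered in order.* Assume that $\mathcal E$ occurs and that $x(t^*)$ is a $\zeta$-equilibrium. We may suppose $\ell(t^*)<\bar\ell$, since otherwise (15) holds.

For $\|z\|\le\bar\ell$, the projection in the residual is inactive, so $\operatorname{res}(z)=\|\nabla f^k(z)\|$. If also $z\notin Z_k$, convexity and (16) give
$$\|\nabla f^k(z)\|\ge\frac{f^k(z)}{\|z-x^\circ\|}\ge\frac{L\rho}{2k}\cdot\frac{q^{k+1}R/\sqrt k}{2R\sqrt T}\ge\frac{\sqrt T\,e^{-h}}{12}\,\zeta>\zeta .$$
Hence $x(t^*)\in Z_k$. Let $\tau_j$ be the first time at which $x$ is in $Z_j$, and set $\tau_0=0$. Then $\tau_0\le\tau_1\le\dots\le\tau_k\le t^*$.

We claim that $x=x^j$ on $[0,\tau_j]$ for each $j<k$. Let $\sigma$ be the minimum of $\tau_j$, the first time at which $x^j$ is in $Z_j$, and the first time at which $x^j$ has length $\bar\ell$. By $\mathcal E$, (17) and Definition 1, the two curves agree on $[0,\sigma]$. If $\sigma<\tau_j$, then either $x(\sigma)\in Z_j$ or $\ell(\sigma)=\bar\ell$. Both are impossible, which proves the claim.

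Write $u_{i,j}=v_i^\top x(\tau_j)$. The claim, the event $\mathcal E$ and $x(0)=0$ imply
$$u_{i,i-1}\le\rho,\qquad u_{i,j}\ge c-3\rho-(c+3\rho)q^{\,j+1-i}\quad(j\ge i).$$

*Step 4: a certificate for the length.* The vectors
$$p_j=\sqrt{1-q^2}\,\sum_{i\le j}q^{\,j-i}v_i\tag{18}$$
have norm at most one. Therefore
$$\ell(t^*)\ge\sum_{j=1}^kp_j^\top\big(x(\tau_j)-x(\tau_{j-1})\big)=\sqrt{1-q^2}\,\sum_{i=1}^kJ_i,$$
where summation by parts gives
$$J_i=\sum_{j=i}^kq^{\,j-i}(u_{i,j}-u_{i,j-1})=-u_{i,i-1}+(1-q)\sum_{j=i}^{k-1}q^{\,j-i}u_{i,j}+q^{k-i}u_{i,k}.$$
The coefficients of $u_{i,j}$ for $j\ge i$ are nonnegative and sum to one. With $n=k-i$, we also have
$$(1-q)\sum_{s=0}^{n-1}q^{2s+1}+q^{2n+1}=\frac{q+q^{2n+2}}{1+q}.$$
The bounds from Step 3 thus give
$$J_i\ge(c+3\rho)\frac{1-q^{2n+2}}{1+q}-7\rho .$$
Now use $c+3\rho\ge R/\sqrt k$, $\sum_{n\ge0}q^{2n+2}\le1/(2h)$, $1-q^2\le2h$ and $(1-q)/(1+q)=\tanh(h/2)$. We obtain
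$$\ell(t^*)\ge R\sqrt{k\tanh(h/2)}\,\Big(1-\frac1{2S}\Big)-7\rho\sqrt{2kS}.$$
Here $k\tanh(h/2)\ge\frac S2(1-h^2/12)$, $h\le1/T$ and $\rho\sqrt{2kS}\le2R/\sqrt T$. Since $S=T-6\ln T$, this proves (15) on $\mathcal E$.

Averaging over $V$ shows that some fixed frame satisfies the stated probability bound with respect to the seed. ∎

### E. Strongly Monotone Games and Games with Few Players

**Corollary 1.** Consider games without shared constraints that satisfy Assumptions 1–2 and have a $\mu$-strongly monotone pseudo-gradient. Let $\kappa=L/\mu$ be sufficiently large, and put $\eta=\ln\ln\kappa/\sqrt{\ln\kappa}$.

(a) Under Assumption 3, an algorithm of the form (6) converges to the exact equilibrium with
$$\ell(\infty)\le R\sqrt{\tfrac12\ln\kappa}+O(R\eta).$$

(b) Let $N\ge(\ln\kappa)^6$, $\rho=R/(\ln\kappa)^2$ and $\Omega=[-R\ln(\kappa/4),R\ln(\kappa/4)]^N$. Every $\rho$-local algorithm that converges to the equilibrium in all such games has, on one of them,
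$$\ell(\infty)\ge R\sqrt{\tfrac12\ln\kappa}-O(R\eta)$$
with probability at least $1-(\kappa/4)^{-1/20}$.

*Proof.* For (a), apply Lemma 3 to the monotone $L$-Lipschitz map $\Psi=F-\mu I$, with $\delta_\infty=\mu$ and $\beta=1/\ln\kappa$. Then $x_\infty=x^*$, and (9) gives the bound.

For (b), take a game satisfying Assumptions 1–2 with constants $L/2$ and $R$. Add $\mu\|x\|^2/2$ to every cost and run the given algorithm. This defines a local algorithm for the original game, and it converges to $x_\mu$. By Lemma 2, it reaches residual $\zeta=2\mu R$ in finite time. Apply Theorem 3 with $T=\ln(\kappa/4)$. ∎

The number of players in Theorem 3 must grow with $T$. The next result shows that it must be at least of order $T/\ln T$.

**Proposition 1.** Under Assumptions 1–2, there is a centralized algorithm that measures $F$ only on its own trajectory and converges to a variational equilibrium with $\ell(\infty)=O(R\sqrt{N\ln(N+1)})$.

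*Proof.* We combine Lemma 1(b) with separating hyperplanes of the type used in [22]. Start with $x_0=0$ and $K_0=Q\cap B(0,R)$. From $x_j$, visit $\bar x_j=\mathcal P_Q[x_j-F(x_j)/(2L)]$, and stop if $\bar x_j=x_j$. Otherwise set
$$s_j=x_j-\bar x_j-\frac{F(x_j)-F(\bar x_j)}{2L},\qquad K_{j+1}=K_j\cap\{z:s_j^\top(z-\bar x_j)\le0\},$$
and move to the point $x_{j+1}\in K_{j+1}$ selected by Lemma 1(b).

Since $2Ls_j\in(F+N_Q)(\bar x_j)$, every $K_j$ contains $x^*$. Moreover,
$$s_j^\top(x_j-\bar x_j)\ge\tfrac12\|x_j-\bar x_j\|^2,\qquad\|s_j\|\le\tfrac32\|x_j-\bar x_j\|.$$
Hence $\|x_j-\bar x_j\|\le3\|x_{j+1}-x_j\|$, and the total length is at most $7\sum_j\|x_{j+1}-x_j\|$. Lemma 1(b) bounds this sum. In particular, $x_j$ converges and $x_j-\bar x_j\to0$, so the limit solves VI$(Q,F)$. ∎

## V. Examples

Consider two players with $\Omega=[-3R,3R]^2$ and
$$f_1=\tfrac\mu2(x_1-R)^2+\omega(x_1-R)x_2,\qquad f_2=\tfrac\mu2x_2^2-\omega(x_1-R)x_2 .$$
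The equilibrium is $x^*=(R,0)$.

### A. Gradient Play

Let $\mu>0$ and $L=\sqrt{\mu^2+\omega^2}$. Along $\dot x=-\varsigma(t)F(x)$, the speed is $\varsigma L\|x-x^*\|$, while the distance to $x^*$ decreases at rate $\varsigma\mu\|x-x^*\|$. Every convergent run therefore has length exactly $\kappa R$, whatever the positive gain $\varsigma$.

For $\kappa=10^4$, this length is $10^4R$. The algorithm of Corollary 1(a), run with $\beta=0.02$, travels less than $2.8R$ by (9).

### B. The Extragradient Method

Let $\mu=0$ and $\omega=2\zeta/R\le L$, and use any step size $\gamma\le1/L$. A $\zeta$-equilibrium must be within $R/2$ of $x^*$.

An iteration starting at $z$ has two legs. The first has length $\gamma\omega\|z-x^*\|$ and does not approach $x^*$. The second has length $\gamma^2\omega^2\|z-x^*\|$. Gaining a distance of $R/2$ therefore requires a path of length at least $R/(2\gamma\omega)\ge Re^T/4$. The regularized iteration (2) needs only order $R\sqrt T$ as $T\to\infty$.

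## VI. Conclusions

For Lipschitz monotone games normalized as in Assumption 2, with $N\ge T^6$ players and sensing radius $R/T^2$, the minimal worst-case travel distance to a $\zeta$-equilibrium is
$$R\sqrt{T/2}+O\big(R\ln T/\sqrt T\big),\qquad T=\ln(LR/\zeta)\to\infty .$$
It is attained by the distributed regularized penalty method with partial-decision information. We have not determined the smallest number of players for which this formula holds; it lies between order $T/\ln T$ and $T^6$. The sharp bound for the sum of the individual distances, in place of the length of the joint trajectory, also remains open.
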